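\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{trace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\title{\bf A short convergence proof for semidefinite approximations of
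polynomial images of semi-algebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\F=f(\bS)$ be the image of a compact basic semi-algebraic set under a
polynomial map. Magron, Henrion and Lasserre introduced two hierarchies of
semidefinite programs which yield outer approximations of $\F$ converging in
volume. We show that the two hierarchies are instances of one program, and we
derive both convergence theorems from one short argument. It constructs no
measure and quotes no duality theorem of conic programming. Its tools are
Putinar's Positivstellensatz, the Weierstrass theorem and the
finite-dimensional Hahn--Banach theorem. Convergence and absence of duality
gap are obtained with no assumption on interiors. One clause of the original
result, existence of an optimal certificate in the second hierarchy, is false
as stated. We give a counterexample, and we prove the clause when $\bS$ has
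nonempty interior.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $f:\R^n\to\R^m$ be a polynomial map of degree $d\geq 1$, and let
\begin{align*}
\bS&:=\{\x\in\R^n: g_1^\bS(\x)\geq0,\dots,g_{n^\bS}^\bS(\x)\geq0\},\\
\B&:=\{\y\in\R^m: g_1^\B(\y)\geq0,\dots,g_{n^\B}^\B(\y)\geq0\}
\end{align*}
be nonempty compact sets, defined by polynomials, such that
\[
\F:=f(\bS)\subset\B .
\]
In practice $\B$ is a box or a ball, over which polynomials are easy to
integrate. One wants to enclose $\F$ tightly in a superlevel set of one
polynomial. Projections of $\bS$ and sets of attainable values in
multicriteria optimization are special cases.

In~\cite{MHL15}, Magron, Henrion and Lasserre give two hierarchies of
semidefinite programs for this task. Method~1 comes from a description of $\F$
with an existential quantifier, following~\cite{Las15}. Method~2 comes from a
linear program on image measures, following~\cite{HLS09}. Their main result
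\cite[Theorems~3.3 and~4.4]{MHL15} asserts for each method that there is no
duality gap, that optimal polynomials exist and converge in $L_1$ norm, and
that their superlevel sets converge to $\F$ in volume. Our aim is a simpler
proof of this result.

The original proof treats the methods in turn. Each time it builds measures
whose moments are feasible, bounds all feasible moment sequences with a lemma
of~\cite{LN07}, applies the strong duality criterion of~\cite{Trn05}, and then
checks Slater's condition. For Method~2, building the measures means lifting
the Lebesgue measure from $\F$ to $\bS$, by an infinite-dimensional Farkas
lemma~\cite{CK77}.

Several of these steps are available in more general forms. Strong duality
under a ball constraint is proved in~\cite{JH16} for polynomial optimization
and in~\cite{Tac22} for generalized moment problems, in both cases by bounding
moments and applying a conic duality theorem. Existence of optimal
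certificates is proved in~\cite{HMS26} under a relative interior condition on
the prescribed moments. The passage from $L_1$ convergence to convergence in
volume is studied in~\cite{DHL17,Jon23}. We use none of these results.

\paragraph*{Contribution and general methodology}
The proof rests on two observations.
\begin{itemize}
\item Method~1 majorizes the maximum of a polynomial along the fibers of the
projection $\bS\times\B\to\B$. Once its auxiliary unknown is absorbed into the
cone of certificates, Method~2 does exactly the same for the map
$\bS\sqcup\B\to\B$ which is $f$ on $\bS$ and the identity on $\B$. So there is
only one theorem to prove.
\item Both maps are onto, whereas $f$ need not be. Hence feasible polynomials
are bounded below on all of $\B$. This bounds the minimizing sequences. With
the ball constraints, it also makes the optimal value a finite sublinear
function of the polynomial to be majorized. A linear form supporting this
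function is an optimal solution of the moment program, so no feasible moment
sequence has to be found beforehand.
\end{itemize}
For Method~2, \cite{MHL15} assumes that $\F$ and $\B\setminus\F$ have nonempty
interior. Our proof shows that this is not needed for duality or convergence.
On the other hand it does not imply that an optimal certificate exists,
contrary to \cite[Theorem~4.4(2)]{MHL15}. We prove existence when $\bS$ has
nonempty interior, which is the hypothesis already made there for Method~1.
All other assertions of the two theorems are proved as stated, or under weaker
hypotheses.

What we believe to be new is the reduction of both methods to one program, the
resulting proof, and the correction. The individual tools are classical.
Fiberwise maxima are the point of view of~\cite{Las15}, which also considers
finite unions of basic sets. We combine the theorems of Weierstrass and
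Putinar as in~\cite{HLS09,Las15,MHL15}, and our volume estimate condenses the
proof of \cite[Theorem~3.2]{MHL15}. The Hahn--Banach step is the extension
argument for positive forms of M.~Riesz and Kantorovich. In
Lemma~\ref{lem:cone}, item~(a) is a dual form of the moment bounds
in~\cite{JH16,Tac22}, and item~(c) is a variant of the closedness result
of~\cite{PS01}, an approach to existence also taken in~\cite{HMS26}.

\paragraph*{Structure of the paper}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:methods} recalls
the two methods and puts them in a common form. The main theorem is stated and
proved in Section~\ref{sec:proof}. Section~\ref{sec:example} contains the
counterexample, and Section~\ref{sec:conclusion} returns to image measures.

\section{Notation and Definitions}
\label{sec:prelim}

We write $\R_k[\bu]$ for the real polynomials of degree at most $k$ in the
variables $\bu$, and SOS for ``sum of squares''. Volumes and integrals refer
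to the Lebesgue measure. The set $\K:=\bS\times\B$ is described by the
inequalities of $\bS$ together with those of $\B$.

Let $\A$ be one of $\bS$, $\B$, $\K$, with variables $\bu$ and defining
polynomials $g_j^\A$. Put $g_0^\A:=1$ and
$r_j^\A:=\lceil(\deg g_j^\A)/2\rceil$. For $k\geq\max_j r_j^\A$, the truncated
quadratic module of $\A$ is the convex cone
\[
\Q_k(\A):=\Bigl\{\sum_{j\geq0}s_jg_j^\A:\ s_j\text{ is SOS},\
\deg s_j\leq2(k-r_j^\A)\Bigr\}\subset\R_{2k}[\bu].
\]
Its elements are nonnegative on $\A$.

\paragraph*{Moment and localizing matrices}
We identify a sequence $(z_\alpha)_{|\alpha|\leq2k}$ with the linear form
$\ell:\bu^\alpha\mapsto z_\alpha$ on $\R_{2k}[\bu]$. Its moment matrix ($j=0$)
and localizing matrices ($j\geq1$) represent the quadratic forms
$a\mapsto\ell(g_j^\A a^2)$ on $\R_{k-r_j^\A}[\bu]$. They are all positive
semidefinite exactly when $\ell\geq0$ on $\Q_k(\A)$, and we write the
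semidefinite constraints in this way.

\paragraph*{Ball constraints}
The following assumption is that of~\cite{MHL15}.

\begin{assumption}
\label{hyp:ball}
The defining polynomials of $\bS$ include $N^\bS-\|\x\|_2^2$, and those of
$\B$ include $N^\B-\|\y\|_2^2$, for some $N^\bS,N^\B>0$.
\end{assumption}

For $\K$ we put $N^\K:=N^\bS+N^\B$, so that $N^\K-\|(\x,\y)\|_2^2$ is a sum of
two defining polynomials. The next theorem therefore applies to all three
sets.

\begin{theorem}[Putinar~\cite{Put93}]
\label{th:putinar}
If $N-\|\bu\|_2^2\in\Q_{k_0}(\A)$ for some $N$ and $k_0$, then every
polynomial which is strictly positive on $\A$ lies in $\Q_k(\A)$ for all large
$k$.
\end{theorem}

We use the Hahn--Banach theorem in the following form. If $\V$ is a
finite-dimensional real vector space, $\Phi:\V\to\R$ is sublinear and
$c\in\V$, then there is a linear form $\ell\leq\Phi$ with $\ell(c)=\Phi(c)$.

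\section{Methods 1 and 2: a common semidefinite program}
\label{sec:methods}

\subsection{Method 1: existential quantifiers}

Put $h_f(\x,\y):=-\|\y-f(\x)\|_2^2$ and
\[
h(\y):=\max_{\x\in\bS}h_f(\x,\y)=-\dist(\y,\F)^2 .
\]
The function $h$ is continuous, zero on $\F$ and negative elsewhere. For
$r\geq r^{(1)}_{\min}:=\max\{d,\max_jr_j^\K\}$, the SOS program of Method~1 is
\begin{equation}
\label{eq:sos1}
\inf_{q\in\R_{2r}[\y]}\ \int_\B q\qquad\text{s.t.}\quad q-h_f\in\Q_r(\K).
\end{equation}
Its moment program, over linear forms $\ell$ on $\R_{2r}[\x,\y]$, is
\begin{equation}
\label{eq:mom1}
\sup_\ell\ \ell(h_f)\qquad\text{s.t.}\quad \ell\geq0\text{ on }\Q_r(\K),\quad
\ell(p)=\int_\B p\quad\forall p\in\R_{2r}[\y].
\end{equation}

\subsection{Method 2: image measures}

For $r\geq r^{(2)}_{\min}:=\max\{\max_j\lceil r_j^\bS/d\rceil,\max_jr_j^\B\}$,
the SOS program of Method~2 is
\begin{equation}
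\label{eq:sos2}
\begin{aligned}
\inf_{v,w\in\R_{2r}[\y]}\quad&\int_\B w\\
\text{s.t.}\quad&v\circ f\in\Q_{rd}(\bS),\quad w-1-v\in\Q_r(\B),\quad
w\in\Q_r(\B).
\end{aligned}
\end{equation}
Its moment program, over linear forms $\ell_0$ on $\R_{2rd}[\x]$ and
$\ell_1,\hat\ell_1$ on $\R_{2r}[\y]$, is
\begin{equation}
\label{eq:mom2}
\begin{aligned}
\sup_{\ell_0,\ell_1,\hat\ell_1}\quad&\ell_1(1)\\
\text{s.t.}\quad&\ell_1(p)+\hat\ell_1(p)=\int_\B p,\quad
\ell_1(p)=\ell_0(p\circ f)\quad\forall p\in\R_{2r}[\y],\\
&\ell_0\geq0\text{ on }\Q_{rd}(\bS),\qquad
\ell_1,\hat\ell_1\geq0\text{ on }\Q_r(\B).
\end{aligned}
\end{equation}

\subsection{Common primal-dual formulation}

We attach to each method the following data. Here $\sqcup$ is the disjoint
union, and $\Q_r(\B)\circ f:=\{s\circ f:s\in\Q_r(\B)\}$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
\hline
&Method 1&Method 2\\
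\hline
compact set $\X$&$\bS\times\B$&$\bS\sqcup\B$\\
surjection $\pi:\X\to\B$&$(\x,\y)\mapsto\y$&$f$ on $\bS$, identity on $\B$\\
vector space $\V_r$&$\R_{2r}[\x,\y]$&$\R_{2rd}[\x]\times\R_{2r}[\y]$\\
convex cone $\bC_r\subset\V_r$&$\Q_r(\K)$&
$\bigl(\Q_{rd}(\bS)+\Q_r(\B)\circ f\bigr)\times\Q_r(\B)$\\
element $c\in\V_r$&$h_f$&$(1,0)$\\
function $\varphi:\B\to\R$&$h$&indicator function $\mathbf{1}_\F$\\
level $t$&$0$&$1$\\
\hline
\end{tabular}
\end{center}
In Method~2, a pair of polynomials is evaluated on $\X$ by using its first
entry on $\bS$ and its second entry on $\B$. Accordingly $p\circ\pi$ denotes
the pair $(p\circ f,p)$, and a constant $M$ denotes $(M,M)$. In both methods
the elements of $\bC_r$ are nonnegative on $\X$, and
\begin{equation}
\label{eq:fiber}
\varphi(\y)=\max_{\pi^{-1}(\y)}c,\qquad \F=\{\y\in\B:\varphi(\y)\geq t\}.
\end{equation}
Consider the program
\begin{equation}
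\label{eq:sos}
\rho_r:=\inf\Bigl\{\int_\B p:\ p\in\R_{2r}[\y],\ p\circ\pi-c\in\bC_r\Bigr\}
\end{equation}
and, over linear forms $\ell$ on $\V_r$, the program
\begin{equation}
\label{eq:mom}
\sup\Bigl\{\ell(c):\ \ell\geq0\text{ on }\bC_r,\ \
\ell(p\circ\pi)=\int_\B p\quad\forall p\in\R_{2r}[\y]\Bigr\}.
\end{equation}
By~\eqref{eq:fiber}, every $p$ feasible for~\eqref{eq:sos} satisfies
$p\geq\varphi$ on $\B$.

For Method~1 these programs are \eqref{eq:sos1} and~\eqref{eq:mom1}, with
$p=q$. For Method~2, substitute $v=w-1-s$ in~\eqref{eq:sos2}. The constraints
become $s,w\in\Q_r(\B)$ and $w\circ f-1\in\Q_{rd}(\bS)+s\circ f$. Thus $w$ is
part of a feasible pair exactly when $(w\circ f-1,w)\in\bC_r$, and
\eqref{eq:sos2} is~\eqref{eq:sos} with $p=w$. Likewise, eliminating $\ell_1$
through $\ell_1(p)=\ell_0(p\circ f)$ and setting
$\ell(a,b):=\ell_0(a)+\hat\ell_1(b)$ turns \eqref{eq:mom2}
into~\eqref{eq:mom}.

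\section{Duality and convergence}
\label{sec:proof}

Fix a method $i\in\{1,2\}$, let $r\geq r^{(i)}_{\min}$, and suppose that
Assumption~\ref{hyp:ball} holds.

\begin{lemma}
\label{lem:cone}
The cones $\bC_r$ have the following properties.
\begin{enumerate}[(a)]
\item For each $a\in\V_r$ there is a constant $M$ with $M-a\in\bC_r$.
\item A polynomial (a pair of polynomials, for Method~2) which is strictly
positive on $\X$ lies in $\bC_r$ for all large $r$.
\item If $\bS$ and $\B$ have positive volume, then $\bC_r$ is closed.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to show that for $a\in\R_{2k}[\bu]$ one has $M-a\in\Q_k(\A)$
for all large $M$. This property is preserved by nonnegative combinations, so
we may take $a=\pm\bu^{\alpha+\beta}$ with $|\alpha|,|\beta|\leq k$. Put
$\theta:=1+\|\bu\|_2^2$ and $R:=1+N^\A$. Then
\[
R^k-\theta^k=(N^\A-\|\bu\|_2^2)\sum_{j=0}^{k-1}R^{k-1-j}\theta^j\in\Q_k(\A).
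\]
The expansion of $\theta^k$ consists of all the squares $\bu^{2\gamma}$,
$|\gamma|\leq k$, with coefficients at least $1$. Hence
$\theta^k-\bu^{2\gamma}$ is SOS, so $R^k-\bu^{2\gamma}\in\Q_k(\A)$, and
\[
2(R^k\mp\bu^{\alpha+\beta})=(R^k-\bu^{2\alpha})+(R^k-\bu^{2\beta})
+(\bu^\alpha\mp\bu^\beta)^2\in\Q_k(\A).
\]

(b) Apply Theorem~\ref{th:putinar} to $\K$, or to $\bS$ and $\B$.

(c) The cone $\bC_r$ (each of its two factors, for Method~2) is the set of
sums $\sum_jg_js_j$, where the $g_j$ are finitely many fixed nonzero
polynomials, nonnegative on a set $\A\in\{\K,\bS,\B\}$, and $s_j$ ranges over
the sums of squares of elements of a finite-dimensional space $W_j$ of
polynomials. For the summand $\Q_r(\B)\circ f$, the $g_j$ are the nonzero
polynomials among the $g_j^\B\circ f$, which are nonnegative on $\bS$ since
$f(\bS)\subset\B$.

As $\vol\A>0$, the form $(a,b)\mapsto\int_\A g_jab$ is an inner product on
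$W_j$. Let the column vector $e_j$ list an orthonormal basis. The elements of
the cone are then the polynomials
\[
a=\sum_jg_j\,e_j^\top G_je_j\quad\text{with }G_j\succeq0,
\qquad\text{and}\qquad\int_\A a=\sum_j\tr G_j .
\]
Along a convergent sequence of such polynomials the matrices $G_j$ are
therefore bounded. A limit point of these matrices represents the limit
polynomial.
\end{proof}

\begin{theorem}
\label{th:main}
Under Assumption~\ref{hyp:ball}, the following holds for both methods.
\begin{enumerate}
\item The moment program~\eqref{eq:mom} has an optimal solution and its value
is $\rho_r$, i.e.\ there is no duality gap.
\item There is a polynomial $p_r\in\R_{2r}[\y]$, a limit of feasible solutions
of~\eqref{eq:sos}, with $p_r\geq\varphi$ on $\B$ and $\int_\B p_r=\rho_r$. If
$\bS$ has nonempty interior, then $p_r$ is an optimal solution
of~\eqref{eq:sos}.
\item Let $(p_r)$ be any polynomials with $p_r\geq\varphi$ on $\B$ and
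$\int_\B p_r-\rho_r\to0$, for instance those of item~2, or any optimal
solutions of~\eqref{eq:sos}. Then the sets $\F_r:=\{\y\in\B:p_r(\y)\geq t\}$
contain $\F$, and
\[
\lim_{r\to\infty}\int_\B|p_r-\varphi|=0,\qquad
\lim_{r\to\infty}\vol(\F_r\setminus\F)=0 .
\]
\end{enumerate}
\end{theorem}

With $(p_r,\varphi,t)=(q_r,h,0)$ this contains \cite[Theorem~3.3]{MHL15}. With
$(p_r,\varphi,t)=(w_r,\mathbf{1}_\F,1)$ it contains
\cite[Theorem~4.4]{MHL15}, with the existence clause corrected.

\begin{proof}
~
\begin{enumerate}
\item For $a\in\V_r$ define
\[
\Phi(a):=\inf\Bigl\{\int_\B p:\ p\in\R_{2r}[\y],\ p\circ\pi-a\in\bC_r\Bigr\}.
\]
Some constant $p$ is admissible, by Lemma~\ref{lem:cone}(a). Every admissible
$p$ satisfies $p\geq\min_\X a$ on $\B$, since $\pi$ is onto. So $\Phi$ is
finite, and it is sublinear because $\bC_r$ is a convex cone. By the
Hahn--Banach theorem there is a linear form $\ell\leq\Phi$ with
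$\ell(c)=\Phi(c)=\rho_r$.

For $a\in\bC_r$ we have $\ell(-a)\leq\Phi(-a)\leq0$. For $p\in\R_{2r}[\y]$ we
have $\pm\ell(p\circ\pi)\leq\Phi(\pm p\circ\pi)\leq\pm\int_\B p$. Hence $\ell$
is feasible for~\eqref{eq:mom}. It is optimal, since any feasible $\ell'$ and
any feasible $p$ satisfy $\ell'(c)\leq\ell'(p\circ\pi)=\int_\B p$.

\item If $\vol\B=0$, every feasible polynomial is optimal. Otherwise
$p\mapsto\int_\B|p|$ is a norm on $\R_{2r}[\y]$. Every $p\geq\varphi$
satisfies
\begin{equation}
\label{eq:l1}
\int_\B|p-\varphi|=\int_\B p-\int_\B\varphi ,
\end{equation}
so a minimizing sequence of~\eqref{eq:sos} is bounded. Let $p_r$ be one of its
limit points. If $\bS$ has nonempty interior, then $p_r$ is feasible by
Lemma~\ref{lem:cone}(c).

\item Let $\epsilon>0$. Choose a continuous $\psi\geq\varphi$ on $\B$ with
$\int_\B(\psi-\varphi)\leq\epsilon$. For Method~1 take $\psi=h$. For Method~2
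take $\psi=e^{kh}$ with $k$ large, since $e^{kh}$ decreases to
$\mathbf{1}_\F$. By the Weierstrass theorem, some polynomial $p$ satisfies
$\psi<p<\psi+\epsilon$ on $\B$. Then $p\circ\pi-c>0$ on $\X$
by~\eqref{eq:fiber}, so $p$ is feasible for all large $r$ by
Lemma~\ref{lem:cone}(b). For these $r$,
\[
\int_\B\varphi\leq\rho_r\leq\int_\B p\leq\int_\B\varphi+\epsilon(1+\vol\B).
\]
Thus $\rho_r\to\int_\B\varphi$, and \eqref{eq:l1} gives
$\int_\B|p_r-\varphi|\to0$.

The inclusion $\F\subset\F_r$ follows from $p_r\geq\varphi$
and~\eqref{eq:fiber}. Let $\delta>0$. At each point of $\F_r\setminus\F$,
either $t-\delta<\varphi<t$ or $p_r-\varphi\geq\delta$. Therefore
\[
\vol(\F_r\setminus\F)\leq\vol\{\y\in\B:t-\delta<\varphi(\y)<t\}
+\frac1\delta\int_\B|p_r-\varphi| .
\]
The last term tends to $0$ as $r\to\infty$. The first term does not depend on
$r$, and it tends to $0$ as $\delta\to0$ because the sets decrease to the
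empty set.\qedhere
\end{enumerate}
\end{proof}

\section{An example with no optimal certificate}
\label{sec:example}

This section is not used in the proof above. It shows that the hypotheses of
\cite[Theorem~4.4]{MHL15} do not ensure that \eqref{eq:sos2} has an optimal
solution. The argument given there needs a nonzero polynomial not to vanish
identically on a nonempty relatively open subset of $\bS$, and this can fail.
We borrow the constraint $-x_2^2\geq0$ from a duality gap example of
Schweighofer~\cite{Sch05}, recalled in~\cite{JH16}.

\begin{example}
Let $\bS=[-1,1]\times\{0\}$ be defined by $g_1:=1-x_1^2-x_2^2$ and
$g_2:=-x_2^2$, let $\B=[-2,2]$ be defined by $4-y^2$, and let
$f(\x):=x_1+x_2$. Assumption~\ref{hyp:ball} holds, both $\F=[-1,1]$ and
$\B\setminus\F$ have nonempty interior, and $r^{(2)}_{\min}=1$. We claim that
\eqref{eq:sos2} has no optimal solution for $r=1$.

For $0<\tau\leq1$, the identity
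\[
1+\tau-(x_1+x_2)^2=(1+\tau)g_1+(\tau^{-1}-\tau)g_2+\tau^{-1}(\tau x_1-x_2)^2
\]
shows that $v=(1+\tau-y^2)/3$ and $w=1+v=(4+\tau-y^2)/3$ are feasible. Their
cost is $32/9+4\tau/3$. Next, every $w$ of degree at most $2$ satisfies
\[
\int_{-2}^2w=\frac{16}{9}\bigl(w(1)+w(-1)\bigr)+\frac29\bigl(w(2)+w(-2)\bigr),
\]
as one checks on $1,y,y^2$. A feasible $w$ has $w(\pm1)\geq1$ and
$w(\pm2)\geq0$. Hence $\rho_1=32/9$, and an optimal pair $(v,w)$ must have
$w=(4-y^2)/3$.

Suppose that such a pair exists. The polynomial $w-1-v$ is nonnegative on
$[-2,2]$ and takes the value $-v(1)\leq0$ at $y=1$. So $v(1)=0$ and
$v'(1)=w'(1)=-2/3$. On the other hand $v\circ f=s_0+s_1g_1+s_2g_2$, with $s_0$
SOS and constants $s_1,s_2\geq0$. Setting $x_1=1$ gives
\[
v(1+x_2)\geq-(s_1+s_2)\,x_2^2\qquad\text{for all }x_2\in\R .
\]
Since $v(1)=0$, this forces $v'(1)=0$, a contradiction.
\end{example}

The polynomial $(4-y^2)/3$ is the one provided by Theorem~\ref{th:main}(2). It
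majorizes $\mathbf{1}_\F$ and has the optimal cost. Only its certificate is
missing.

\section{Discussion and conclusion}
\label{sec:conclusion}

Both methods minimize the integral of a certified polynomial majorant of a
fiberwise maximum, and this is enough to analyze them together. The lifted
measure from which \cite{MHL15} starts can now be obtained as a consequence.
Repeat the proof of Theorem~\ref{th:main}(1) for Method~2 with continuous
functions in place of polynomials, and with the nonnegative continuous
functions on $\X$ in place of $\bC_r$. Then $\Phi(c)=\vol\F$, as the functions
$e^{kh}$ show. By the Riesz representation theorem, the supporting form is a
pair of nonnegative measures $\mu_0$ on $\bS$ and $\hat\mu_1$ on $\B$, such
that $\mu_0(\bS)=\vol\F$ and $f_\#\mu_0+\hat\mu_1$ is the Lebesgue measure on
$\B$. The image measure $f_\#\mu_0$ is carried by $\F$, is dominated by the
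Lebesgue measure and has mass $\vol\F$, so it is the Lebesgue measure on $\F$.

Like the original proof, ours gives no rate of convergence. Degrees are left
uncontrolled at one place only, the use of the theorems of Weierstrass and
Putinar in item~3, and a quantitative version would have to start there.

\end{document}
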